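# The Minimax Regret of Agnostic Online Sparse Linear Regression under RIP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online sparse linear regression, a learner reads only $k_0$ of the $d$ features of each example and competes under the squared loss with the best $k$-sparse linear predictor. For adversarial labels and features that are well conditioned on blocks of rounds, Kale, Karnin, Liang and Pál gave an efficient algorithm with regret $\tilde O((dk^4/k_0)^{1/3}T^{2/3})$. We show that the cost of limited observation is additive and does not grow with $T$. Suppose that the restricted isometry property holds on blocks and that $k_0$ is at least a constant multiple of $k$. Then in high dimension the minimax regret is $\Theta(\min\{T,\ kd/k_0+k\log T\})$, with no hidden logarithmic factors. In every dimension it is $(1+o(1))\,k\ln T$ as $T\to\infty$, which is also the regret of a learner who is told the best support in advance. Both rates are attained in polynomial time.

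## 1 Introduction

When every feature of an example has to be measured or paid for, a forecaster must decide what to look at as well as what to predict. *Online sparse linear regression* (OSLR) models this situation. In each of $T$ rounds, the learner selects at most $k_0$ coordinates of a hidden vector $x_t\in\mathbb R^d$, reads them, predicts $\hat y_t$, and then sees the label $y_t$. Its regret against $u\in\mathbb R^d$ is
$$\mathrm{Regret}_T(u)=\sum_{t=1}^T(y_t-\hat y_t)^2-\sum_{t=1}^T(y_t-\langle x_t,u\rangle)^2 ,$$
and $\mathrm{Regret}_T$ is the maximum of this quantity over $k$-sparse $u$.

On arbitrary features, no efficient algorithm has regret $\mathrm{poly}(d)\,T^{1-\delta}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Foster et al., 2016). Kale et al. (2017) showed that the problem becomes tractable, even with adversarial labels, if every block of at least $t_0$ consecutive feature vectors has restricted condition number at most $\kappa$. Their main theorem for this *agnostic* setting bounds the expected regret by
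$$\tilde O\big((\kappa^8dk^4/k_0)^{1/3}\,T^{2/3}\big).\tag{1}$$
They asked whether (1) can be improved and whether matching lower bounds exist. We answer both questions.

### 1.1 Summary of Results

Let $R\ge1$ bound the Euclidean norm of the comparator. Let $\rho\in[1,t_0]$ measure how unevenly a feature is spread over a block (Definition 2). The value $\rho=t_0$ is always valid. If the blocks satisfy the restricted isometry property (RIP), then $\rho$ and $R$ can be taken to be constants. Put
$$\ell=\ln(1+R^2T),\qquad \Xi=\rho^2\,\frac{kd}{k_0}+\rho\,kt_0\ln(dt_0).$$
For every budget $k_0\ge20\kappa^4k$ we prove the following.

- **An additive bound** (Section 2). An efficient algorithm has expected regret $O_\kappa(k\ell+\Xi)$. The coefficient of $\log T$ does not involve $d$, $k_0$ or $t_0$, and no logarithm multiplies $kd/k_0$.
- **The leading constant** (Section 3). A second efficient algorithm has expected regret $k\ell+o(\ell)$ as $T\to\infty$ with the other parameters fixed. The leading constant is $1$ for every $\kappa$.
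- **Lower bounds** (Section 4). Under block RIP, the term $kd/k_0$ is optimal up to a constant factor and the leading constant is exactly optimal.

For $t_0\gtrsim k\log d$, the minimax regret under block RIP is therefore asymptotic to $k\ln T$. If also $d\ge k_0t_0\ln d$, it is $\Theta(\min\{T,kd/k_0+k\log T\})$ for all $T$.

The bound (1) needs a budget and a conditioning order of at least $\frac13\kappa^2k\log T$. Ours do not grow with $T$, and are the weaker requirements once $\log T\ge60\kappa^2$. The bound (1) also needs $t_0\le(k_0T/(\kappa^2dk))^{1/3}$. In that range $\Xi=\tilde O((kd/k_0)^{1/3}T^{2/3})$ even for $\rho=t_0$, so the additive term is dominated by (1) as well. Our dependence on $\kappa$ is polynomial, but of higher degree than in (1). Finally, (1) is stated without a norm bound, although the Vovk–Azoury–Warmuth guarantee behind it contains the norm of the comparator. We keep that dependence explicit through $R$.

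### 1.2 Related work

To our knowledge, (1) is the best published bound for efficient algorithms in this setting. Later efficient algorithms assume that the labels follow a sparse linear model. Ito et al. (2017) obtain regret of order $\sqrt T$ in that case. When extra features may be read after predicting, Li et al. (2025) obtain $O\big(\frac{k^2d}{k_0}(\frac d{k_0}+\log T)\log(dT)\big)$ under the compatibility condition.

Without conditions on the features, Foster et al. (2016) and Cao et al. (2026) obtain $\sqrt T$ regret by enumerating supports. Cao et al. also prove an $\Omega(\sqrt T)$ lower bound for learners whose prediction uses only $k$ features. Kale et al. (2017) mention a lower bound of the same order without proof. Our results show that no such bound holds at the budgets considered here.

With all features visible, exponential weighting has regret of order $k\log(dT)$ (Gerchinovitz, 2013). With the support known, the optimal regret is asymptotic to $k\ln T$ (Vovk, 2001; Azoury and Warmuth, 2001). For finitely many experts and exp-concave losses, Saad and Blanchard (2023) show that limited advice has a cost independent of $T$.

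Several of our ingredients are borrowed:

- Running the Vovk–Azoury–Warmuth forecaster inside mini-batches follows Kale et al. (2017).
- Following the leader on quadratic surrogates is from Hazan et al. (2007).
- Fractional supports underlie the $k$-support norm (Argyriou et al., 2012) and the Boolean relaxation of Pilanci et al. (2015). Unbiased rounding to a sparse vector is Maurey's method, used for sparse optimization by Shalev-Shwartz et al. (2010).
- Square-root regularizers remove a logarithm in bandit problems (Audibert and Bubeck, 2009), and Zimmert et al. (2019) combine one with Shannon entropy. We use the *square* of such a regularizer together with a linear price.
- The lower bounds use the change of measure of Auer et al. (2002) and the van Trees approach of Gaillard et al. (2019). Features that equal the label times a biased sign also appear in Cao et al. (2026).

### 1.3 Notation and Preliminaries

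We write $[d]=\{1,\dots,d\}$ and $\|\cdot\|$ for the Euclidean norm. The $i$-th feature in round $t$ is $x_t(i)$. Coordinates of other vectors carry subscripts. For $S\subseteq[d]$, the space $\mathbb R^S$ consists of the vectors supported on $S$, and $v(S)$ is the projection of $v$ onto it. The notation $O_\kappa$ hides a polynomial in $\kappa$.

**Definition 1.** Let $X_{\mathcal T}$ be the matrix with rows $x_t$, $t\in\mathcal T$. The features have the *block bounded restricted condition number property* (BBRCNP) with parameters $(\kappa,K,t_0)$ if
$$\|X_{\mathcal T}v\|\le\kappa\|X_{\mathcal T}v'\|$$
for all intervals $\mathcal T$ of length at least $t_0$ and all $K$-sparse unit vectors $v,v'$. They satisfy *block RIP* with parameters $(\epsilon,K,t_0)$ if $1-\epsilon\le\|X_{\mathcal T}v\|/\sqrt{|\mathcal T|}\le1+\epsilon$ for all such $\mathcal T$ and $v$.

We cut time into batches $\mathcal T_1,\mathcal T_2,\dots$ of length $B=t_0$. We write $X_b$ and $Y_b$ for the features and labels of batch $b$, and $f_b(v)=\|Y_b-X_bv\|^2$. In an incomplete last batch our algorithms predict $0$. This adds at most $B\le\Xi$ to the regret, so in the upper bounds we assume that $B$ divides $T$.

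**Definition 2.** For $1\le\rho\le B$, the features are *$\rho$-flat* if $x_t(i)^2\le\frac\rho B\sum_{t'\in\mathcal T_b}x_{t'}(i)^2$ for all $b$, all $t\in\mathcal T_b$ and all $i$.

To *sample a set with marginals* $\pi_i\in[0,1]$, lay half-open intervals of lengths $\pi_i$ end to end and keep those that meet a uniformly shifted copy of $\mathbb Z$ (Madow, 1949). Index $i$ is kept with probability $\pi_i$, and at most $\lceil\sum_i\pi_i\rceil$ indices are kept.

For $I\subseteq[d]$, $c\in\mathbb R^I$ and $a>0$, the Vovk–Azoury–Warmuth forecaster $\mathsf{VAW}(I,c,a)$ works as follows. In round $t$ it finds the $v\in\mathbb R^I$ that minimizes
$$a\|v-c\|^2+\sum_{t'<t}(y_{t'}-\langle x_{t'},v\rangle)^2+\langle x_t,v\rangle^2,$$
where the sum covers the rounds since it was started. It predicts $\langle x_t,v\rangle$ truncated to $[-1,1]$. The following standard bound is proved in Appendix A.

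**Lemma 3.** Suppose $\mathsf{VAW}(I,c,a)$ is run on a design $X$ with labels $Y$ in $[-1,1]$, and let $X_I$ consist of the columns in $I$. For every $v\in\mathbb R^I$, the total loss is at most
$$\|Y-Xv\|^2+a\|v-c\|^2+\ln\det(\mathrm{Id}+X_I^\top X_I/a).$$

### 1.4 The Agnostic Model

The examples are arbitrary, fixed in advance, and satisfy $\|x_t\|_\infty\le1$ and $|y_t|\le1$. In Sections 2 and 3 we assume that

- the features are $\rho$-flat and have BBRCNP with parameters $(\kappa,K,t_0)$, where $K\ge11\kappa^4k$;
- the budget satisfies $20\kappa^4k\le k_0\le d$.

The parameters are known to the learner. Set $n=\lceil4\kappa^4\rceil$ and
$$\lambda_b=\frac1{2\kappa^2}\sum_{t\in\mathcal T_b}x_t(1)^2 .$$
A learner that always reads feature $1$ knows $\lambda_b$ at the end of batch $b$. Comparing a sparse vector with the first basis vector in Definition 1 gives
$$2\lambda_b\|v\|^2\le\|X_bv\|^2\le\tfrac n2\lambda_b\|v\|^2\qquad\text{whenever }\|v\|_0\le(2n+1)k.\tag{2}$$

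Our algorithms use polynomially many elementary operations per round and solve one explicit concave maximization in $d$ variables per batch. As is customary for regularized-leader methods, we treat its solution as exact. We have not optimized numerical constants.

## 2 An Additive Regret Bound

### 2.1 Algorithm

The algorithm keeps a quadratic surrogate $v\mapsto\Lambda\|v\|^2-2\langle\theta,v\rangle$ for the past losses. Its minimizer is $m=\theta/\Lambda$, and using coordinate $i$ lowers it by the *score* $z_i=\theta_i^2/\Lambda$. The scores determine a fractional support $q$, which controls both the prediction and the exploration.

The parameters are
$$s=\lfloor k_0/8\rfloor,\quad\omega=\tfrac1{200},\quad\gamma=\frac{100n^3\rho}{\omega^2},\quad\alpha=\gamma B,\quad\beta=\frac\gamma s,\quad A=\frac{8\gamma^2d}{s}+4\alpha\ln(\alpha d).$$
Note that $kA=O_\kappa(\Xi)$. Define
$$\Omega(q)=\alpha\sum_i\big[q_i\ln q_i+(1-q_i)\ln(1-q_i)\big]-\beta\Big(\sum_i\sqrt{q_i}\Big)^2+A\sum_iq_i ,$$
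$$F(z)=\max\Big\{\langle q,z\rangle-\Omega(q)\ :\ q\in[0,1]^d,\ \sum_iq_i\le2k\Big\}.\tag{3}$$

The last term of $\Omega$ charges a price $A$ for each selected coordinate, which the comparator pays only once. The middle term supplies the curvature needed to absorb sampling noise. It is homogeneous of degree one, so the price dominates it however small $q$ is. This keeps coordinates with small scores from generating regret of order $kd/k_0$ each time the horizon doubles.

Let $q$ be the maximizer in (3), and let $\nu\ge0$ be the multiplier of the constraint $\sum_iq_i\le2k$. Write
$$Q_S=\sum_{i\in S}q_i,\qquad N_S=\sum_{i\in S}\sqrt{q_i},\qquad P=A+\nu,\qquad Z=\langle q,z\rangle,$$
and put $Q=Q_{[d]}$ and $N=N_{[d]}$. The *heavy*, *light* and *rare* coordinates are
$$H=\{i:q_i\ge1/n\},\qquad L=[d]\setminus H,\qquad U=\{i\in L:sB\sqrt{q_i}<N\}.$$
Thus $|H|\le2nk$. Let $p_i=1$ for $i\in H$. For $i\in L$ let
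$$p_i=\min\Big\{1,\ s\Big(\frac1d+\frac{\sqrt{q_i}}N+\frac{q_i}{Q_U}\mathbf 1[i\in U]\Big)\Big\},$$
where the last term is absent if $U$ is empty. Then $\sum_{i\in L}p_i\le3s$. Finally, put
$$a_i=\gamma\max\{B,1/p_i\},\qquad\tau_i=\sqrt{\max\{P,z_i\}/\Lambda},\qquad w_i=q_im_i,\qquad h=w(H).$$

> **Algorithm 1: Priced Feature Selection**
>
> *Input:* a center $c\in\mathbb R^d$ and a weight $\Lambda_1>0$. Start with $\Lambda=\Lambda_1$ and $\theta=\Lambda_1c$.
>
> For each batch $b$:
>
> 1. Solve (3) and compute the quantities above.
> 2. Sample $I\subseteq[d]$ with marginals $\min\{1,nq_i\}$, so that $H\subseteq I$. Let $\tilde w=h+\frac1n m(I\cap L)$ and start $\mathsf{VAW}(I,\tilde w,\Lambda/4)$.
> 3. In each round $t\in\mathcal T_b$, independently sample $J_t\subseteq L$ with marginals $p_i$. Read the features in $\{1\}\cup I\cup J_t$ and predict with $\mathsf{VAW}$. Record $r_t=y_t-\langle x_t,h\rangle$.
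> 4. Let $\hat G_i=\frac1{p_i}\sum_{t\in\mathcal T_b}r_tx_t(i)\mathbf 1[i\in H\cup J_t]$. Let $\bar G_i$ be $\hat G_i$ truncated to $[-\omega a_i/\tau_i,\ \omega a_i/\tau_i]$.
> 5. Call the batch *regular* if $\lambda_b(P+Z)/\Lambda\le64nB$. If it is regular, set $\theta\leftarrow\theta+\bar G+\lambda_bh$. In either case, set $\Lambda\leftarrow\Lambda+\lambda_b$.
>
> *Output:* the vector $c'$ that keeps the $k$ entries of $\theta/\Lambda$ of largest magnitude.

Since $k_0\ge4nk\ge16k$, the algorithm reads at most $1+2nk+3s\le k_0-k$ features per round. Section 3 uses the remaining $k$.

### 2.2 Main Result

Let $\theta_b$, $\Lambda_b$ and $z_b$ be the values at the start of batch $b$. Let $\delta_b=\lambda_b/\Lambda_b$, and let $\Lambda_{\rm end}$ be the final weight.

**Theorem 4.** For every $k$-sparse $u$, Algorithm 1 satisfies
$$\mathbf E\Big[\mathrm{Regret}_T(u)+\frac{\Lambda_{\rm end}}{16}\|u-c'\|^2\Big]\le\Lambda_1\|u-c\|^2+5n^2k\sum_b\min\{1,\delta_b\}+5kA.\tag{4}$$
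In particular, with $c=0$ and $\Lambda_1=R^{-2}$, every $k$-sparse $u$ with $\|u\|\le R$ has
$$\mathbf E\,\mathrm{Regret}_T(u)\le O_\kappa\Big(k\ln(1+R^2T)+\rho^2\frac{kd}{k_0}+\rho kt_0\ln(dt_0)\Big).$$

*Proof.* We use four lemmas, all proved in Appendix A. The first says that a coordinate receives substantial weight only if its score is comparable to the total price $P$.

**Lemma 5 (Selection).** The maximizer $q$ is unique and lies in $(0,1)^d$. If $\nu>0$, then $Q=2k$. Moreover:

(a) If $q_i\le1/2$, then $z_i\le P$. If $i\in H$, then $z_i\ge P/2$.

(b) If the complement of $S$ has size $|S^c|\le2nk$, then
$$\sum_{i\in S}q_iz_i\ge(\nu+A/2)Q_S-1-2|S^c|.$$
In particular, $PQ_S\le2\sum_{i\in S}q_iz_i+9nk$.

The second shows that $\Omega$, although not separable, behaves as if coordinate $i$ had learning rate $1/a_i$.

**Lemma 6 (Stability).** Let $J\subseteq[d]$ have size at most $3sB$. Put $\bar a_i=a_i$ for $i\in J$ and $\bar a_i=\alpha$ otherwise, and let $\bar q_i=\min\{q_i,1-q_i\}$. If $|\Delta_i|\le\bar a_i/36$ for all $i$, then
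$$F(z+\Delta)\le F(z)+\langle q,\Delta\rangle+36\sum_i\bar q_i\Delta_i^2/\bar a_i .$$

These two lemmas are used to control the potential
$$\Phi_b=F(z_b)+\Lambda_b\|u\|^2-2\langle\theta_b,u\rangle .$$

**Lemma 7 (Endpoints).** We have $\Phi_1\le1+\Lambda_1\|u-c\|^2$ and $\Phi_{\rm end}\ge\frac1{16}\Lambda_{\rm end}\|u-c'\|^2-2kA$.

**Lemma 8 (One batch).** For $x\ge0$ let $\chi_b(x)=\lambda_b\big(x\sqrt{A/\Lambda_{b+1}}-x^2\big)_+$. Conditionally on the past, the algorithm's loss $\mathrm{Loss}_b$ in batch $b$ satisfies
$$\mathbf E[\mathrm{Loss}_b-f_b(u)+\Phi_{b+1}-\Phi_b]\le5n^2k\min\{1,\delta_b\}+\chi_b(\|u\|)+\sum_i\chi_b(|u_i|).$$

We have $\chi_b(0)=0$. For $x>0$, the function $\Lambda\mapsto(x\sqrt{A/\Lambda}-x^2)_+$ is nonincreasing, so
$$\sum_b\chi_b(x)\le\int_0^{A/x^2}\big(x\sqrt{A/\Lambda}-x^2\big)\,d\Lambda=A .$$
The $\chi$ terms therefore total at most $(k+1)A$. Summing Lemma 8 over the batches and applying Lemma 7 gives (4). The second claim follows because $\min\{1,\delta_b\}\le2\ln(\Lambda_{b+1}/\Lambda_b)$ and $\Lambda_{\rm end}\le\Lambda_1+T$. ∎

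## 3 The Leading Constant

Inequality (4) says more than a regret bound: either the output $c'$ is close to the comparator, or the algorithm has gained on the comparator. We use this to let a $k$-dimensional forecaster do nearly all of the predicting.

### 3.1 Algorithm

Set
$$\Gamma=\ln(kA)+\sqrt\ell,\qquad\sigma=\frac1{kA+\Gamma},\qquad\eta=\frac\sigma{128}.$$
A clock starts at $M_1=R^{-2}$ and advances by $\lambda_b$ after batch $b$. Epoch $j$ begins when the clock shows $M_j$. It ends with the first batch that brings the clock to at least $e^\Gamma M_j$, or with the last batch. The clock then shows $M_{j+1}$. The epochs depend only on the features, and there are at most $1+\ell/\Gamma$ of them.

> **Algorithm 2: Select and Refit**
>
> Set $c_1=0$. In epoch $j$:
>
> 1. Run a fresh copy of Algorithm 1 with center $c_j$ and weight $\eta M_j$.
> 2. In parallel, run $\mathsf{VAW}(\mathrm{supp}(c_j),c_j,\eta M_j)$.
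> 3. Predict the exponentially weighted average of the two forecasts, with learning rate $1/8$ and equal weights at the start of the epoch.
> 4. At the end of the epoch, let $c_{j+1}$ be the output of Algorithm 1.

At most $k_0$ features are read per round. The squared loss on $[-1,1]$ is $\frac18$-exp-concave. In each epoch, the loss of the average therefore exceeds that of either forecaster by at most $8\ln2<6$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

### 3.2 Main Result

**Theorem 9.** For every $k$-sparse $u$ with $\|u\|\le R$, Algorithm 2 satisfies
$$\mathbf E\,\mathrm{Regret}_T(u)\le k\ln(1+R^2T)+O_\kappa\Big(k\,\Xi+k\sqrt\ell\,\big(k+\ln(\Xi+\ell)\big)\Big).$$

*Proof.* Let $g_j(v)$ be the loss of $v$ in epoch $j$, and let $\mathrm{Loss}^{(1)}_j$ be the loss of Algorithm 1 there. Put $D_j(v)=M_j\|v-c_j\|^2$, except that $D_{j+1}=0$ when $j$ is the last epoch.

In every epoch but the last, the final weight of Algorithm 1 is at least $M_{j+1}-M_j\ge M_{j+1}/2$. In every epoch, its weight before the last batch is less than $e^\Gamma/\eta$ times its initial weight. So (4) gives, conditionally on the past and for every $k$-sparse $v$,
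$$\mathbf E\big[\mathrm{Loss}^{(1)}_j-g_j(v)+\tfrac1{32}D_{j+1}(v)\big]\le\eta D_j(v)+\Pi,\tag{5}$$
where $\Pi=5kA+5n^2k\big(1+2\Gamma+2\ln\frac1\eta\big)$. Since $\ln(1/\eta)=O(\Gamma)$, we have $\Pi=O_\kappa(kA+k\Gamma)$ and $\sigma\Pi=O_\kappa(k)$.

Call coordinate $i$ *large* in epoch $j$ if $M_ju_i^2\ge\Pi/\eta$, and *small* if $M_{j+1}u_i^2\le\sigma^2$. Call the epoch *critical* if some coordinate is neither. The next lemma is proved in Appendix B.

**Lemma 10 (One epoch).** Conditionally on the past, the loss $\mathrm{Loss}_j$ of Algorithm 2 in epoch $j$ satisfies
$$\mathbf E[\mathrm{Loss}_j-g_j(u)+2\eta D_{j+1}(u)]\le2\eta D_j(u)+k\ln\frac{M_{j+1}}{M_j}+k\ln\frac n\eta+nk+6+\sigma\Pi+\Pi\,\mathbf 1[j\text{ critical}].$$

Fix $i$ with $u_i\ne0$, and consider the epochs in which it is neither large nor small. In all of them except the first, $M_ju_i^2$ lies between $\sigma^2$ and $\Pi/\eta$. Their number is thus at most $2+\ln(\Pi/(\eta\sigma^2))/\Gamma=O_\kappa(1)$. Hence $O_\kappa(k)$ epochs are critical.

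Now sum Lemma 10 over the epochs. Since $D_1(u)\le1$ and $\sum_j\ln(M_{j+1}/M_j)\le\ell$,
$$\mathbf E\,\mathrm{Regret}_T(u)\le k\ell+(1+\ell/\Gamma)\,O_\kappa\big(k\ln(kA+\ell)\big)+O_\kappa(k^2A+k^2\Gamma).$$
The theorem follows from $\ell/\Gamma\le\sqrt\ell$, $\ln(kA)\le2A$ and $kA=O_\kappa(\Xi)$. ∎

## 4 Lower Bounds

Fix $\epsilon\in(0,1)$. Let $\mathcal R_T$ be the minimax value of $\mathbf E\,\mathrm{Regret}_T$ over sequences with $\|x_t\|_\infty\le1$ and $|y_t|\le1$ that satisfy block RIP with parameters $(\epsilon,K,t_0)$. The infimum is over all learners with budget $k_0$, efficient or not. Appendix C proves the following.

**Theorem 11.** There are $C_\epsilon,c_\epsilon>0$ such that the following hold whenever $d\ge2$, $k\le K\le d$ and $t_0\ge C_\epsilon K\ln d$.

(a) If $k_0\le d/64$, then $\mathcal R_T\ge c_\epsilon\min\{kT/K,\ kd/k_0\}$.

(b) For every $k_0$, every $T\ge t_0$ and every $\phi\in(0,1)$,
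$$\mathcal R_T\ge(1-\phi^2)\,k\ln\Big(1+\frac{(1-\epsilon)^2\phi^2T}{10k^2}\Big).$$

**Corollary 12.** Let $\kappa=\frac{1+\epsilon}{1-\epsilon}$ and $K=\lceil11\kappa^4k\rceil$. Suppose that $20\kappa^4k\le k_0\le d$ and $t_0\ge C_\epsilon K\ln d$.

(i) With the other parameters fixed, $\mathcal R_T/(k\ln T)\to1$ as $T\to\infty$.

(ii) If $d\ge k_0t_0\ln d$, then for all $T$, with constants that depend only on $\epsilon$,
$$\mathcal R_T=\Theta\Big(\min\Big\{T,\ \frac{kd}{k_0}+k\ln T\Big\}\Big).$$

Both rates are attained by polynomial-time algorithms.

*Proof.* Predicting $0$ has regret at most $T$, so for the upper bounds we may assume $T\ge t_0$. Block RIP implies BBRCNP with the stated $\kappa$, and flatness with $\rho\le(1-\epsilon)^{-2}$. The fitted values of a best $k$-sparse predictor are an orthogonal projection of the label vector, so they have norm at most $\sqrt T$. That predictor therefore has norm at most $R=(1-\epsilon)^{-1}$.

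Part (i) follows from Theorem 9 and from Theorem 11(b) with $\phi^2=1/\ln T$.

In part (ii) we have $t_0\le d$, so $t_0\ln(dt_0)\le2d/k_0$, and Theorem 4 gives the upper bound. We may take $C_\epsilon\ge64$, so that $k_0\le d/64$. If $T\le kd/k_0$, Theorem 11(a) gives $\mathcal R_T=\Omega(T)$. Otherwise it gives $\mathcal R_T=\Omega(kd/k_0)$, while Theorem 11(b) with $\phi^2=1/2$ gives $\mathcal R_T\ge\frac k2\ln T-O(k\ln d)$. Since $\ln d\le d/k_0$, these two bounds imply the claim. ∎

## 5 Conclusions and Future Work

Under block RIP in high dimension, reading $k_0$ features instead of all $d$ costs a one-time amount of order $kd/k_0$, even when the labels are adversarial. In the long run, neither limited observation nor the demand for efficiency changes the leading term $k\ln T$.

Some questions remain. We do not know whether the term $kt_0\ln(dt_0)$ can be reduced, which matters when $d<k_0t_0\ln d$. We have not determined the best dependence on $\kappa$ and $\rho$, or the smallest budget for which these rates hold. It is also open whether one efficient algorithm can achieve $k\ln T+O(kd/k_0)$, and whether the results extend to adversaries that react within a batch.

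## References

- A. Argyriou, R. Foygel and N. Srebro. Sparse prediction with the $k$-support norm. *NIPS*, 2012.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- X. Cao, J. Li, L. Liang, M. Xu and X. Zhang. New lower bound and upper bounds on the regret for online sparse linear regression. arXiv:2610.11551, 2026.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- D. Foster, S. Kale and H. Karloff. Online sparse linear regression. *COLT*, 2016.
- P. Gaillard, S. Gerchinovitz, M. Huard and G. Stoltz. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. *ALT*, 2019.
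- S. Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. *JMLR*, 2013.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- S. Ito, D. Hatano, H. Sumita, A. Yabe, T. Fukunaga, N. Kakimura and K. Kawarabayashi. Efficient sublinear-regret algorithms for online sparse linear regression with limited observation. *NIPS*, 2017.
- S. Kale, Z. Karnin, T. Liang and D. Pál. Adaptive feature selection: computationally efficient online sparse linear regression under RIP. *ICML*, 2017. arXiv:1706.04690.
- J. Li, S. Liao, Z. Xu and L. Nie. A polynomial-time algorithm for online sparse linear regression with improved regret bound under weaker conditions. *COLT*, 2025.
- W. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 1949.
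- M. Pilanci, M. Wainwright and L. El Ghaoui. Sparse learning via Boolean relaxations. *Math. Program.*, 2015.
- E. M. Saad and G. Blanchard. Constant regret for sequence prediction with limited advice. *ALT*, 2023. arXiv:2210.02256.
- S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 2010.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.
- J. Zimmert, H. Luo and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. *ICML*, 2019.

## Appendix A. Proofs for the Additive Bound

The following consequences of the parameter choices are used throughout:
$$n\ge4,\qquad2nk\le8s,\qquad\alpha\le a_i\le A,\qquad A\ge4\alpha,\qquad\alpha de^{-A/(4\alpha)}\le1,\qquad\omega^2\alpha\ge1600nB.$$

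**Proof of Lemma 3.** Restrict all vectors to $I$. Let $\Sigma_t=a\,\mathrm{Id}+\sum_{t'\le t}x_{t'}x_{t'}^\top$ and $\zeta_t=x_t^\top\Sigma_{t-1}^{-1}x_t$. Let $L_t^*$ be the minimum over $v$ of $a\|v-c\|^2+\sum_{t'\le t}(y_{t'}-\langle x_{t'},v\rangle)^2$. Let $g_t$ be the prediction on $x_t$ of the vector that attains $L^*_{t-1}$.

Completing the square shows that $L_t^*-L_{t-1}^*=(y_t-g_t)^2/(1+\zeta_t)$, and that the untruncated forecast is $g_t/(1+\zeta_t)$. Moreover,
$$\Big(y_t-\frac{g_t}{1+\zeta_t}\Big)^2-\frac{(y_t-g_t)^2}{1+\zeta_t}=\frac{\zeta_ty_t^2}{1+\zeta_t}-\frac{\zeta_tg_t^2}{(1+\zeta_t)^2}\le\ln(1+\zeta_t)=\ln\frac{\det\Sigma_t}{\det\Sigma_{t-1}}.$$
Sum over $t$. Truncation does not increase the loss. ∎

**Proof of Lemma 5.** The function $(\sum_i\sqrt{q_i})^2=\sum_{i,j}\sqrt{q_iq_j}$ is concave, so $\Omega$ is strictly convex. The entropy has infinite slope at $0$ and $1$, and the rest of $\Omega$ is convex and finite. Hence the maximizer lies in $(0,1)^d$. The optimality conditions are $\nu(2k-Q)=0$ and
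$$z_i=P+\alpha\ln\frac{q_i}{1-q_i}-\frac{\beta N}{\sqrt{q_i}}.\tag{6}$$

For $q_i\le1/2$, (6) gives $z_i\le P$. For $q_i\ge1/n$, since $N\le d$, it gives
$$z_i\ge P-\alpha\ln n-\beta d\sqrt n\ge P-A/4-A/8\ge P/2.$$
This proves (a).

For (b), multiply (6) by $q_i$ and sum over $S$. The inequality $x\ln x\ge-cx-e^{-c}$ with $c=A/(4\alpha)$ yields
$$\alpha\sum_{i\in S}q_i\ln\frac{q_i}{1-q_i}\ge-\frac A4Q_S-1.$$
Also $N\le N_S+|S^c|$ and $N_S^2\le dQ_S$, so
$$\beta NN_S\le\beta(1+\gamma)N_S^2+\frac{\beta|S^c|^2}{4\gamma}\le\frac{2\gamma^2d}sQ_S+\frac{|S^c|^2}{4s}\le\frac A4Q_S+2|S^c| .$$
These two bounds give the first claim of (b). The second follows from $2+8nk\le9nk$. ∎

**Proof of Lemma 6.** Let $q'$ be the maximizer at $z+\Delta$, and let
$$\mathcal D=\Omega(q')-\Omega(q)-\langle\nabla\Omega(q),q'-q\rangle.$$
By (6), $\nabla\Omega(q)=z-\nu\mathbf 1$. Since $\nu\sum_i(q_i'-q_i)\le0$,
$$F(z+\Delta)\le F(z)+\langle q,\Delta\rangle+\langle q'-q,\Delta\rangle-\mathcal D.\tag{7}$$

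Put $\psi_i=\sqrt{q_i'}-\sqrt{q_i}$ if $q_i\le1/2$, and $\psi_i=\sqrt{1-q_i'}-\sqrt{1-q_i}$ otherwise. Put $\xi_i=\sqrt{q_i'/q_i}$ and $\zeta=\sum_i\sqrt{q_i}\,\xi_i/N$. We bound the Bregman divergence of the entropy from below by the squared Hellinger distance, and compute that of the middle term of $\Omega$ exactly. This gives
$$\mathcal D\ge\alpha\sum_i\psi_i^2+\beta N\sum_i\sqrt{q_i}\,(\xi_i-\zeta)^2.\tag{8}$$

We claim that $\sum_i\bar a_i\psi_i^2\le18\,\mathcal D$. Outside $U$ we have $p_i\ge1/B$, so $\bar a_i=\alpha$. For $i\in U$ we have $\psi_i^2=q_i(\xi_i-1)^2$, and the definition of $p_i$ gives
$$a_i\le\beta N/\sqrt{q_i},\qquad q_ia_i\le\alpha q_i+\gamma Q_U/s.$$
Let
$$E_0=\alpha\sum_{i\in U}q_i(\xi_i-1)^2,\qquad E_1=\sum_{i\in U}q_ia_i(\xi_i-\zeta)^2.$$
The first bound on $a_i$ shows that $E_1$ is at most the last term of (8). The second, with $|J|\le3sB$, shows that $\sum_{i\in U}q_i\bar a_i\le4\alpha Q_U$. Since $a_i\ge\alpha$, we also have $\alpha Q_U(\zeta-1)^2\le2E_0+2E_1$. Therefore
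$$\sum_{i\in U}\bar a_i\psi_i^2\le2E_1+2(\zeta-1)^2\sum_{i\in U}q_i\bar a_i\le16E_0+18E_1 ,$$
and the claim follows from (8).

Finally, $|q_i'-q_i|\le\psi_i^2+2|\psi_i|\sqrt{\bar q_i}$. As $|\Delta_i|\le\bar a_i/36$,
$$(q_i'-q_i)\Delta_i-\frac{\bar a_i\psi_i^2}{18}\le2|\psi_i|\sqrt{\bar q_i}\,|\Delta_i|-\frac{\bar a_i\psi_i^2}{36}\le\frac{36\,\bar q_i\Delta_i^2}{\bar a_i}.$$
Sum over $i$ and insert the result in (7). ∎

**Proof of Lemma 7.** We have $\beta N^2\le\beta dQ\le\frac34AQ$. Maximizing coordinate by coordinate then gives $F(0)\le\alpha d\ln(1+e^{-A/(4\alpha)})\le1$. So $F(z)\le1+\sum_iz_i$ for nonnegative $z$. The initial scores sum to $\Lambda_1\|c\|^2$, which proves the first bound.

For the final state, let $S$ index the $2k$ entries of $m$ of largest magnitude, and let $v=m(S)$. Taking the indicator of $S$ in (3) gives
$$\Phi_{\rm end}\ge\Lambda_{\rm end}\big(\|u-v\|^2-2\langle m(S^c),u\rangle\big)-2kA.$$
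Let $S^*=\mathrm{supp}(u)$. Then $|S\setminus S^*|\ge2|S^*\setminus S|$, so $\|m(S^*\setminus S)\|^2\le\frac12\|m(S\setminus S^*)\|^2$. Hence
$$2\langle m(S^c),u\rangle\le\sqrt2\,\|m(S\setminus S^*)\|\,\|u(S^c)\|\le\frac{\|m(S\setminus S^*)\|^2+\|u(S^c)\|^2}{\sqrt2}\le\frac34\|u-v\|^2.$$
Since $c'$ is a nearest $k$-sparse vector to $v$, we have $\|u-c'\|\le2\|u-v\|$. The second bound follows. ∎

**Proof of Lemma 8.** We drop the batch index and use primes for the updated state. Given the past, only $I$ and the sets $J_t$ are random. In particular, it is already determined whether the batch is regular. By Lemma 5(a), $z_i\le\max\{P,2Z\}$ for every $i$.

***Regular batches.*** Here $\delta(P+Z)\le64nB$. Consequently
$$n\delta\le\omega,\qquad\lambda\|h\|^2\le\delta Z\le64nB,\qquad\lambda\tau_i^2\le128nB\le\omega^2\alpha/8.\tag{9}$$
On $L$, every $\tau_i$ equals $\tau:=\sqrt{P/\Lambda}$. Define
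$$V=\sum_iq_im_i^2-\|h\|^2=\sum_{i\in H}q_i(1-q_i)m_i^2+\sum_{i\in L}q_im_i^2,\qquad W=\sum_i\bar q_i\tau_i^2 .$$
On $H$ we have $\bar q_i\le2q_i(1-q_i)$, and $\tau_i^2\le2m_i^2$ by Lemma 5(a). Together with Lemma 5(b) for $S=L$, this gives
$$\tau^2Q_L\le W\le4V+9nk/\Lambda.\tag{10}$$

*Step 1: the gradient estimate.* Let $r=Y-Xh$ and $G=X^\top r$, so that $\mathbf E\hat G=G$. By (2) and (9),
$$\|r\|^2\le2B+n\lambda\|h\|^2\le65n^2B.$$
Every column of $X$ has squared norm at most $n\lambda/2$. Thus $G_i^2\le33n^3\lambda B$, and flatness gives $\sum_tr_t^2x_t(i)^2\le33n^3\rho\lambda$. The sets $J_t$ are independent, so
$$\mathbf E\bar G_i^2\le\mathbf E\hat G_i^2\le33n^3\lambda(B+\rho/p_i)\le\omega^2\lambda a_i.\tag{11}$$
For $i\in H$ we have $\hat G_i=G_i$ and $a_i=\alpha$. By (9) and (11) the truncation is then inactive, so $\bar G_i=G_i$. For $i\in L$, the inequality $(|x|-c)_+\le x^2/(4c)$ and (11) give
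$$|G_i-\mathbf E\bar G_i|\le\omega\lambda\tau/4.\tag{12}$$

*Step 2: the loss.* For every $v$,
$$f(v)=f(h)-2\langle G,v-h\rangle+\|X(v-h)\|^2.$$
Apply Lemma 3 with $v=\tilde w+2G(H)/\Lambda$. Since $\ln\det(\mathrm{Id}+\Sigma)\le\operatorname{tr}\Sigma$ for positive semidefinite $\Sigma$, the determinant term is at most $4n^2k\delta$. The penalty term is $\|G(H)\|^2/\Lambda$. By (2) and $2n\delta\le1$,
$$\|X(v-h)\|^2\le\tfrac n2\lambda\|\tilde w(L)\|^2+\|G(H)\|^2/\Lambda.$$
The sampling rule gives $\mathbf E\tilde w=w$ and $\mathbf E\|\tilde w(L)\|^2\le V/n$. Also, (2) gives $\|X(u-h)\|^2\ge2\lambda\|u-h\|^2$. Altogether,
$$\mathbf E\,\mathrm{Loss}-f(u)\le2\langle G,u-w\rangle-2\lambda\|u-h\|^2+\frac{\lambda V}2-\frac2\Lambda\|G(H)\|^2+4n^2k\delta.\tag{13}$$

*Step 3: the potential.* Write $\theta'=\Lambda'm+e$, where $e=\bar G+\lambda(h-m)$. Then $\Delta=z'-z$ has coordinates
$$\Delta_i=2m_i\bar G_i+\lambda m_i(2h_i-m_i)+e_i^2/\Lambda',$$
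and $e_i^2/\Lambda'\le2\bar G_i^2/\Lambda+2\delta\lambda(h_i-m_i)^2$. Since $\sum_iq_i(h_i-m_i)^2\le V$,
$$\langle q,\Delta\rangle\le2\langle w,\bar G\rangle+\lambda\|h\|^2-(1-2\delta)\lambda V+\frac2\Lambda\|G(H)\|^2+\frac2\Lambda\sum_{i\in L}q_i\bar G_i^2 .$$
By (10), (11) and $a_i\le P$, the last term has expectation at most $2\omega^2\lambda W$.

Next we apply Lemma 6 with $J=\bigcup_tJ_t$, which has at most $3sB$ elements. If $\bar G_i\ne0$, then $i\in H\cup J$, so $\bar a_i=a_i$. We have $|m_i|\le\tau_i$ and $|\bar G_i|/\Lambda\le P/(\tau_i\Lambda)\le\tau_i$. The truncation and (9) then give
$$|\Delta_i|\le4\tau_i|\bar G_i|+2\lambda\tau_i^2\le(4\omega+\omega^2/4)\,\bar a_i\le\bar a_i/36,$$
so the lemma applies on every sample path. By (9) and (11),
$$\mathbf E\frac{\Delta_i^2}{\bar a_i}\le\frac{32\tau_i^2\,\mathbf E\bar G_i^2}{a_i}+\frac{8\lambda^2\tau_i^4}\alpha\le33\omega^2\lambda\tau_i^2 .$$
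The quadratic term in Lemma 6 thus has expectation at most $1188\omega^2\lambda W\le0.03\lambda W$. The remaining part of $\Phi$ changes by $\lambda\|u\|^2-2\langle\bar G+\lambda h,u\rangle$. Hence
$$\mathbf E[\Phi'-\Phi]\le2\langle\mathbf E\bar G,w-u\rangle+\lambda\|u-h\|^2-0.99\lambda V+\frac2\Lambda\|G(H)\|^2+0.031\lambda W.\tag{14}$$

*Step 4: the truncation bias.* Use (12), the bound $\tau\|w(L)\|_1\le\tau^2Q_L\le W$, and the bound $\|u(L)\|_1\le\sqrt k\,\|u-h\|$. With $\tau\le\sqrt{\nu/\Lambda}+\sqrt{A/\Lambda}$, they give
$$2\langle G-\mathbf E\bar G,u-w\rangle\le\frac{\omega\lambda}2\Big(W+\sqrt{k\nu/\Lambda}\,\|u-h\|+\sqrt{A/\Lambda}\,\|u(L)\|_1\Big).$$
If $\nu>0$, then $Q=2k$, so the complement $S$ of $\mathrm{supp}(u)$ has $Q_S\ge k$. Also $\sum_{i\in S}q_im_i^2\le V+\|u-h\|^2$. Lemma 5(b) therefore gives
$$k\nu/\Lambda\le2V+2\|u-h\|^2+9nk/\Lambda,$$
which also holds trivially when $\nu=0$. By the inequality of arithmetic and geometric means,
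$$2\langle G-\mathbf E\bar G,u-w\rangle\le\frac{\omega\lambda}2\Big(W+V+\frac32\|u-h\|^2+\frac{9nk}{2\Lambda}+\sqrt{A/\Lambda}\,\|u(L)\|_1\Big).\tag{15}$$

*Step 5: the sum.* Add (13) and (14), and substitute (15) and then (10). The terms in $\|G(H)\|^2$ cancel. The coefficient of $\lambda V$ is at most $-0.49+0.16+0.0025<0$. The coefficient of $\lambda\|u-h\|^2$ is at most $-1/2$, and $\|u-h\|\ge\|u(L)\|$. What remains is at most
$$5n^2k\delta+\frac\lambda2\sum_{i\in L}\big(\omega\sqrt{A/\Lambda}\,|u_i|-u_i^2\big)\le5n^2k\delta+\sum_i\chi(|u_i|),$$
where we used $\Lambda'\le2\Lambda$. As $\delta\le1$, this proves the lemma for regular batches.

***Irregular batches.*** Put $\delta_0=64nB/(P+Z)$, so that $\delta_0\le\min\{1,\delta\}$. Now $z'=z/(1+\delta)\le(1-\delta_0/2)z$ in every coordinate, and $F$ is nondecreasing in every coordinate. The vector $\Delta=-\delta_0z/2$ satisfies $|\Delta_i|\le64nB\le\alpha/72$. Lemma 6 with $J=\emptyset$ gives
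$$F(z')-F(z)\le\tfrac12\langle q,\Delta\rangle=-16nB\,\frac Z{P+Z}.$$

If $I$ is empty, the algorithm predicts $0$. Otherwise its loss is at most $4B$. Thus $\mathbf E\,\mathrm{Loss}\le\|Y\|^2+4B\min\{1,nQ\}$. By (2),
$$\|Y\|^2-f(u)+\lambda\|u\|^2\le g:=2\sqrt B\,\|Xu\|-\tfrac12\|Xu\|^2\le2B.$$
The left side of the lemma is therefore at most
$$4B\min\{1,nQ\}-16nB\frac Z{P+Z}+g.\tag{16}$$
If $Z\ge P$, this is at most $6B-8nB<0$.

Suppose instead that $Z<P$. Lemma 5(b) with $S=[d]$ gives $Q\le2(Z+1)/P$. The first two terms of (16) then sum to at most
$$8nB/P\le\delta_0/4\le\min\{1,\delta\}.$$
If $\nu>0$, then $Q\ge2$, and the same lemma gives $2\nu+A-1\le Z<\nu+A$. So in all cases $\nu<1$ and $P\le2A$. It follows that
$$\frac\lambda{\Lambda'}=\frac\delta{1+\delta}\ge\frac{\delta_0}2\ge\frac{8nB}A.$$
Substituting this bound on $B$ and using (2),
$$g\le2\sqrt{\frac{A\lambda}{8n\Lambda'}}\sqrt{\frac{n\lambda}2}\,\|u\|-\lambda\|u\|^2\le\chi(\|u\|).$$
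This completes the proof. ∎

## Appendix B. Proofs for the Leading Constant

**Proof of Lemma 10.** There are three cases. Which one applies is determined at the start of the epoch.

*The epoch is critical.* Use $\mathrm{Loss}_j\le\mathrm{Loss}_j^{(1)}+6$ and (5) with $v=u$. Since $2\eta\le1/32$, the left side of the lemma is at most $\eta D_j(u)+\Pi+6$.

*Some large coordinate lies outside $\mathrm{supp}(c_j)$.* Then $D_j(u)\ge\Pi/\eta$. The bound from the first case still holds, and is now at most $2\eta D_j(u)+6$.

*Neither of these holds.* Then $u=u^++u^-$, where $u^+$ consists of the large coordinates and $u^-$ of the small ones. The vector $u^+$ is supported in $\mathrm{supp}(c_j)$, and $M_{j+1}\|u^-\|^2\le k\sigma^2$.

We compare $\mathsf{VAW}$ with $u^+$, and Algorithm 1 with the $k$-sparse vector $v=u^++u^-/\sigma$. Since $u=\sigma v+(1-\sigma)u^+$, inequality (2) gives
$$\sigma g_j(v)+(1-\sigma)g_j(u^+)-g_j(u)=\sigma(1-\sigma)\sum_{t\text{ in epoch }j}\langle x_t,u^-/\sigma\rangle^2\le\frac{nk}2 .$$
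Both $v$ and $u^+$ are within squared distance $k/M_{j+1}$ of $u$. Hence
$$\max\{D_j(v),D_j(u^+)\}\le2D_j(u)+2k,\qquad D_{j+1}(u)\le2D_{j+1}(v)+2k.$$
By Lemma 3 and (2), the loss $\mathrm{Loss}_j^{(2)}$ of $\mathsf{VAW}$ satisfies
$$\mathrm{Loss}^{(2)}_j-g_j(u^+)-\eta D_j(u^+)\le k\ln\Big(1+\frac{n(M_{j+1}-M_j)}{2\eta M_j}\Big)\le k\ln\frac{M_{j+1}}{M_j}+k\ln\frac n\eta.\tag{17}$$

Finally, $\mathrm{Loss}_j\le6+\sigma\,\mathrm{Loss}_j^{(1)}+(1-\sigma)\,\mathrm{Loss}_j^{(2)}$. Add $\sigma$ times (5) to $1-\sigma$ times (17), and use $\sigma/32=4\eta$. The left side of the lemma is then at most
$$2\eta D_j(u)+k\ln\frac{M_{j+1}}{M_j}+k\ln\frac n\eta+\frac{nk}2+6\eta k+6+\sigma\Pi .$$
Since $6\eta\le n/2$, the lemma follows. ∎

## Appendix C. Proofs for the Lower Bounds

**Proof of Theorem 11.** We may assume that all predictions lie in $[-1,1]$. Put $t_1=\lceil C_\epsilon K\ln d\rceil\le t_0$ and $T_0=2t_1+d^3$.

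*The design.* Fix $S\subseteq[d]$ and $\mu\ge0$ with $\mu^2\le\epsilon/(2K)$. For $t\le T_0$, let $y_t$ be a uniform sign. Let $\xi_t(i)$ be signs of mean $\mu\mathbf 1[i\in S]$, with all of these variables independent. Set $x_t=y_t\xi_t$, and extend the features to all $t$ with period $T_0$.

For a $K$-sparse unit vector $v$, we have $|\mathbf E\langle x_t,v\rangle^2-1|\le K\mu^2\le\epsilon/2$. Also, $\langle x_t,v\rangle$ is sub-Gaussian with an absolute constant. We use the following standard consequence of Bernstein's inequality and a $\frac14$-net on each support (Vershynin, 2012, proof of Theorem 5.39). For $l$ independent rows, the empirical mean of $\langle x_t,v\rangle^2$ is within $\epsilon/2$ of its expectation for all such $v$, except with probability $2(9d)^Ke^{-c\epsilon^2l}$. Here $c>0$ is an absolute constant.

Up to periodicity, there are at most $T_0t_1$ intervals with length in $[t_1,2t_1)$, and each consists of independent rows. Every longer interval is a disjoint union of such intervals. So for $C_\epsilon$ large enough, block RIP fails with probability at most
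$$2T_0t_1(9d)^Ke^{-c\epsilon^2t_1}\le\frac{\epsilon}{2048\,T_0}.\tag{18}$$

*Part (a).* Let $T'=\min\{T,T_0\}$ and
$$\mu^2=\min\Big\{\frac\epsilon{2K},\ \frac d{1024\,k_0T'}\Big\}\ge\frac\epsilon{16T_0}.$$
Put each coordinate in $S$ independently with probability $k/(2d)$. Let $u$ equal $\mu/2$ on $j=\min\{|S|,k\}$ coordinates of $S$, and zero elsewhere. Given $S$, its expected loss in a round $t\le T'$ is
$$1-j\mu^2+\frac{\mu^2}4\big(j+j(j-1)\mu^2\big)\le1-\frac{j\mu^2}2 .$$
Since $j\ge|S|-|S|^2/(4k)$, $\mathbf E|S|=k/2$ and $\mathbf E|S|^2\le3k^2/4$, we have $\mathbf Ej\ge5k/16$. The comparator's expected loss over the first $T'$ rounds is thus at most $T'-\frac5{32}k\mu^2T'$.

Now let $S_t$ be the set that the learner reads in round $t$. Condition on $S$, $S_t$ and the past, and let $P_\pm$ be the law of the observed features given $y_t=\pm1$. The learner's expected loss in this round is at least
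$$1-\frac12\sum_x\frac{(P_+(x)-P_-(x))^2}{P_+(x)+P_-(x)}\ge1-\sum_x\big(\sqrt{P_+(x)}-\sqrt{P_-(x)}\big)^2\ge1-2\mu^2|S_t\cap S|.$$
The last step uses $\sum_x\sqrt{P_+(x)P_-(x)}=(1-\mu^2)^{|S_t\cap S|/2}$.

Let $n_i$ count the rounds $t\le T'$ with $i\in S_t$, and let $\bar n_i=\mathbf E[n_i\mid i\notin S]$. As $\Pr[i\notin S]\ge1/2$, we have $\sum_i\bar n_i\le2k_0T'$. Given the rest of $S$, each reading of coordinate $i$ contributes $-\frac12\ln(1-\mu^2)\le\mu^2$ to the relative entropy of the transcript under $i\notin S$ with respect to the transcript under $i\in S$. The chain rule, Pinsker's inequality and Jensen's inequality give
$$\mathbf E[n_i\mid i\in S]\le\bar n_i+T'\mu\sqrt{\bar n_i/2}.$$
By Cauchy–Schwarz,
$$\mathbf E\sum_{t\le T'}|S_t\cap S|\le\frac k{2d}\Big(2k_0T'+T'\mu\sqrt{dk_0T'}\Big)\le\frac{kT'}{32}.$$
The expected regret against $u$ over the first $T'$ rounds is therefore at least $\frac3{32}k\mu^2T'$.

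This regret never exceeds $4T'$, and by (18) block RIP fails with probability at most $\mu^2/128$. So some realization satisfies block RIP and forces expected regret at least $k\mu^2T'/16$.

If $T>T_0$, then $T'\ge d^3$, so $\|u\|_1\le k\mu\le1$. In that case set $y_t=\langle x_t,u\rangle$ for $t>T_0$. These labels are admissible and cannot decrease the regret. In both cases $k\mu^2T'/16\ge c_\epsilon\min\{kT/K,kd/k_0\}$.

*Part (b).* Fix a realization of the design with $\mu=0$ that satisfies block RIP, and reveal it to the learner. Keep only the first $k$ coordinates. Draw $u_1,\dots,u_k$ independently from the density $\frac k\phi\cos^2\big(\frac{\pi ku}{2\phi}\big)$ on $[-\phi/k,\phi/k]$. Its Fisher information is $a=\pi^2k^2/\phi^2$. Given $u$, let the labels be independent signs with means $\langle x_t,u\rangle\in[-\phi,\phi]$. The expected regret against $u$ is then $\sum_t\mathbf E(\hat y_t-\langle x_t,u\rangle)^2$.

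We use the van Trees inequality (see Gill and Levit, 1995) in the following form. Suppose a smooth prior on a box vanishes on the boundary and has information matrix $\mathcal J$. Suppose a smooth model on a finite sample space has information matrix at most $\mathcal I$ everywhere. Then every estimator of $\langle x,u\rangle$ has Bayes squared error at least $x^\top(\mathcal I+\mathcal J)^{-1}x$.

Here $\mathcal J=a\,\mathrm{Id}$, and the first $t-1$ labels have information at most $(1-\phi^2)^{-1}\sum_{t'<t}x_{t'}x_{t'}^\top$. With $\Sigma_t=a\,\mathrm{Id}+\sum_{t'\le t}x_{t'}x_{t'}^\top$, the expected regret is at least
$$(1-\phi^2)\sum_tx_t^\top\Sigma_{t-1}^{-1}x_t\ge(1-\phi^2)\ln\frac{\det\Sigma_T}{\det\Sigma_0}\ge(1-\phi^2)\,k\ln\Big(1+\frac{(1-\epsilon)^2T}a\Big).$$
The first step uses $x\ge\ln(1+x)$, and the second uses RIP on the whole sequence. Since $\pi^2<10$, part (b) follows. ∎
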